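# Uniform Error Certification for Neural Wave Solvers: From Certified Residuals to a Sharp Logarithmic Loss in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal verification can bound the residual, initial, and boundary errors of a neural PDE solver at every point of the domain. A stability constant then converts these bounds into a pointwise guarantee on the solution. For elliptic and parabolic equations the constant comes from the maximum principle. We ask whether it exists for the wave equation on a bounded domain.

Our main result is that it does not exist on a generic $C^1$ domain in the plane, although it does on a rectangle. On every bounded planar domain, a residual bound $R$ and a Lipschitz bound $L$ certify a uniform error of order $R\sqrt{\log(L/R)}$. We prove that this order is optimal, already for tanh networks with one hidden layer. In three dimensions the constant exists on a box and on no smooth bounded domain.

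## 1 Introduction

Physics-informed neural networks (PINNs) approximate solutions of partial differential equations by minimizing a residual (Raissi et al. 2019). Bound propagation can certify the residual of a trained network over the whole domain (Eiras et al. 2024). In applications one wants a certificate for the solution itself, often at every point, since peak pressure or peak displacement is the quantity of interest.

Mukherjee et al. (2026) give a framework for this step. Their Theorem 4 assumes an inequality

$$\|\phi-\varphi\|_\infty\le C_0\,\|O(\phi,\cdot)\|_{\mathcal O},\tag{1}$$

where $\varphi$ is the solution, $\phi$ is the network, and $O$ is the equation operator. They use a compactness assumption, such as a Lipschitz bound, to control the residual between collocation points. That term disappears once the residual is certified everywhere. For the wave equation on a bounded domain they introduce an operator with seven components, bound the solution error in $L^2$, and test it in one space dimension.

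This leaves a natural question: on which domains does their wave operator satisfy (1), and what is the best uniform certificate when it does not?

The plane is the borderline case. The fundamental solution on $\mathbb R^2$ is positive and integrable over bounded time intervals. On any bounded planar domain, each dyadic frequency band of the solution is separately controlled by the supremum of the forcing. We show that a boundary can nevertheless make arbitrarily many bands add up at one point.

Our contributions are the following.

1. We give an explicit uniform certificate on every bounded domain. In the plane it has order $R\sqrt{\log(L/R)}$.
2. We prove that this order is optimal, and that (1) fails on a generic $C^1$ planar domain for every time horizon. On such a domain a bounded forcing can produce an unbounded wave.
3. We prove that (1) holds on boxes in dimension at most three and fails on every smooth bounded domain in dimension three.

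## 2 Related Works

**Certified Neural PDE Solvers.** Hillebrecht and Unger (2022) derive a posteriori bounds for PINNs. For the wave equation, Qian et al. (2023), Haugen et al. (2025), and Mukherjee et al. (2026) obtain bounds in $L^2$ or energy norms. Anwer et al. (2026) give pointwise intervals for mesh-based PINNs through a discrete Green identity. Our upper bound combines the harmonic lifting of Mukherjee et al. with a logarithmic inequality of the type introduced by Brezis and Gallouet (1980).

**Waves in $L^p$.** The failure of $L^p$ estimates through focusing goes back to Littman (1963). The sharp loss of derivatives was found by Peral (1980) and Miyachi (1980) in free space, by Seeger, Sogge, and Stein (1991) for Fourier integral operators, and by Smith and Sogge (1994) outside strictly convex obstacles. Ivanovici, Lebeau, and Planchon (2014) show that caustics weaken dispersion inside a convex domain.

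No example confined to one frequency band can disprove (1) in the plane. By domination of the Dirichlet heat kernel, the dyadic spectral pieces of the wave Green's function are bounded in $L^2$, hence in $L^1$, on every bounded planar domain. We are not aware of an earlier planar domain on which their sum is shown to be unbounded in $L^1$.

**Ideas from Optics.** Our planar construction uses the first-order theory of gratings (Rayleigh 1907) and the idea of compressing a pulse with a grating (Treacy 1969). It gives each band equal energy, as do the test functions of Moser (1971). The three-dimensional result rests on the classical phase shift of a pulse at a caustic (see Friedlander 1958).

## 3 Problem formulation

### 3.1 Equation Operator

Let $\Omega\subset\mathbb R^n$ be a bounded domain, and fix $T>0$ and $c\ge0$. We normalize the wave speed and write

$$\mathcal P=\partial_t^2-\Delta+c,\qquad \Omega_T=\Omega\times[0,T].$$

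Let $\varphi$ solve an initial and Dirichlet boundary value problem for $\mathcal P$. We assume that $\varphi$ and its approximation $\phi$ are restrictions of $C^2$ functions on $\mathbb R^{n+1}$. In terms of the error $u=\phi-\varphi$, the seven components of the operator of Mukherjee et al. are

$$\mathcal Pu\ \text{ on }\Omega_T,\qquad u,\ |\nabla_xu|,\ u_t\ \text{ on }\Omega\times\{0\},\qquad u,\ u_t,\ u_{tt}\ \text{ on }\partial\Omega\times[0,T].$$

The *residual error* $E_O(u)$ is the largest of their uniform norms. It can be certified without knowing $\varphi$. We write $\|u\|_\infty=\sup_{\Omega_T}|u|$ and $L(u)=\sup_{\Omega_T}|\nabla_{x,t}u|$.

### 3.2 Amplification Factor

**Definition 1.** The *amplification factor* of $\Omega$ is

$$\mathcal A_\Omega(s)=\sup\{\|u\|_\infty:\ u\in C^2(\mathbb R^{n+1}),\ E_O(u)\le1,\ L(u)\le s\}.$$

By linearity, the best error bound that follows from $E_O(u)\le R$ and $L(u)\le L$ is $R\,\mathcal A_\Omega(L/R)$. Inequality (1) holds exactly when $\mathcal A_\Omega$ is bounded. Restricting to networks does not improve the bound.

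**Proposition 1.** *For every $\varphi$, the supremum in Definition 1 is unchanged if $u=\phi-\varphi$ and $\phi$ ranges over tanh networks with one hidden layer. If $\mathcal A_\Omega$ is unbounded, there are such networks with $E_O(\phi_m-\varphi)\to0$ and $\|\phi_m-\varphi\|_\infty\to\infty$.*

The usual benchmark domains show no such behavior.

**Proposition 2 (Boxes).** *If $n\le3$ and $\Omega$ is a product of intervals, then (1) holds.*

All proofs are in the appendices.

## 4 Error Estimates via a Lipschitz Bound

Let $D=\operatorname{diam}\Omega$, let $\sigma_n$ be the area of the unit sphere in $\mathbb R^n$ (with $\sigma_1=2$), and put

$$M=|\Omega|^{1/2}\big(\sqrt{5+4c}+(2+c)T\big).$$

**Theorem 1 (Uniform certificate).** *If $E_O(u)\le R$ and $L(u)\le L$, then for $0<\rho\le D$,*

$$\|u\|_\infty\le R+L\rho+MR\Big(\int_\rho^D\frac{ds}{\sigma_ns^{n-1}}\Big)^{1/2}.$$

*In particular, (1) holds for $n=1$, and $\mathcal A_\Omega(s)=O(s^{1-2/n})$ for $n\ge3$. For $n=2$,*

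$$\|u\|_\infty\le 2R+MR\sqrt{\frac1{2\pi}\log_+\frac{DL}{R}}.\tag{2}$$

**Remark 1.** One may take $L=L(\phi)+L(\varphi)$, so (2) requires an a priori gradient bound for the solution. A very crude one is enough. For any domain inside the unit square, with $c=0$, $T=1$, and $L/R=10^6$, the right side of (2) is below $8.4R$.

## 5 Optimality in the Plane

Let $\mathcal J$ be the set of $C^1$ embeddings of the circle in $\mathbb R^2$. It is open in a Banach space and is therefore a Baire space. We identify a curve with the domain it encloses.

**Theorem 2 (Sharp logarithmic loss).** *Let $n=2$ and $c\ge0$.*

*(a) For every nonempty open set $\mathcal U\subset\mathcal J$ and every $T>0$, there is $c_1>0$ such that, for each sufficiently large $s$, some $C^\infty$ domain $\Omega\in\mathcal U$ satisfies*

$$\mathcal A_\Omega(s)\ge c_1\sqrt{\log s}.$$

*(b) Let $\Theta\ge1$ be any function with $\Theta(s)=o(\sqrt{\log s})$. For a residual set of $\Omega\in\mathcal J$,*

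$$\limsup_{s\to\infty}\frac{\mathcal A_\Omega(s)}{\Theta(s)}=\infty\qquad\text{for every }T>0.$$

*(c) For a residual set of $\Omega\in\mathcal J$ and every $T>0$, there is $f\in L^\infty(\Omega_T)$ such that the finite-energy solution of $\mathcal Pv=f$ with zero initial and boundary data is not essentially bounded.*

Thus (2) cannot be improved in order on $C^1$ domains. By Proposition 1, the compactness term cannot be dropped there, even when the residual is certified at every point.

The construction uses $K$ frequency bands. For each band, a residual of size $\sqrt K$ acts on a space-time region of volume about $1/K$ and launches a wave with energy of order one. The regions are disjoint, so the total residual still has size $\sqrt K$. Each wave is then reflected three times.

1. A grating compresses it into a short pulse aimed at a common point. Each band has its own grating.
2. A mirror at that point has a different tilt at each length scale. Each band sees only the tilt at the scale of its focal spot, and the $K$ beams leave in the same direction.
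3. A small elliptic mirror focuses the combined beam.

Each band contributes about one at the final focus. The error is therefore of order $K$, while the Lipschitz constant is at most exponential in $K$.

## 6 Higher Dimensions

**Theorem 3.** *Let $T>0$ and $c\ge0$.*

*(a) Let $n=3$, and suppose that $\partial\Omega$ is $C^\infty$ near a point at which $\Omega$ is convex with positive principal curvatures. Then $\mathcal A_\Omega(s)\ge c_1\log s$ for some $c_1>0$ and all large $s$. This applies to every bounded $C^\infty$ domain.*

*(b) If $n\ge4$, then every bounded domain satisfies $\mathcal A_\Omega(s)\ge c_1s^{(n-3)/(n-1)}$ for some $c_1>0$ and all large $s$.*

Part (b) is the classical focusing example, included to complete the following table.

| Dimension | (1) holds on | (1) fails on |
|---|---|---|
| $1$ | every interval | no interval |
| $2$ | rectangles | generic $C^1$ domains |
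| $3$ | boxes | every smooth bounded domain |
| $\ge4$ | no bounded domain | every bounded domain |

## 7 Conclusions

For the wave equation, the existence of a uniform residual certificate depends on the boundary, and tests on intervals or boxes cannot reveal its failure in dimensions two and three. In the plane, a Lipschitz bound restores the certificate at the optimal cost of $\sqrt{\log(L/R)}$. We have not decided whether (1) can fail on a single $C^\infty$ planar domain. Theorem 2(a) shows that a constant for such domains could not be locally uniform in the $C^1$ topology. We also do not claim matching bounds for $n\ge3$.

## References

- Anwer, N.; Chenaud, M.; Alves, J.; and Magoulès, F. 2026. Pointwise error estimates for numerical physics-informed neural networks. arXiv:2607.03431.
- Brezis, H.; and Gallouet, T. 1980. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.* 4.
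- Eiras, F.; et al. 2024. Efficient error certification for physics-informed neural networks. *ICML*.
- Friedlander, F. G. 1958. *Sound Pulses*. Cambridge University Press.
- Haugen, E.; Stepanenko, A.; and Hansen, A. C. 2025. Trustworthy AI in numerics: On verification algorithms for neural network-based PDE solvers. arXiv:2509.26122.
- Hillebrecht, B.; and Unger, B. 2022. Certified machine learning: Rigorous a posteriori error bounds for PDE defined PINNs. arXiv:2210.03426.
- Hörmander, L. 1990. *The Analysis of Linear Partial Differential Operators I*. Springer.
- Hornik, K. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Ivanovici, O.; Lebeau, G.; and Planchon, F. 2014. Dispersion for the wave equation inside strictly convex domains I: the Friedlander model case. *Ann. of Math.* 180.
- Lasiecka, I.; Lions, J.-L.; and Triggiani, R. 1986. Non homogeneous boundary value problems for second order hyperbolic operators. *J. Math. Pures Appl.* 65.
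- Littman, W. 1963. The wave operator and $L_p$ norms. *J. Math. Mech.* 12.
- Miyachi, A. 1980. On some estimates for the wave equation in $L^p$ and $H^p$. *J. Fac. Sci. Univ. Tokyo* 27.
- Moser, J. 1971. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* 20.
- Mukherjee, A.; Fitzsimmons, M.; Del Rey Fernández, D. C.; and Liu, J. 2026. Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165.
- Peral, J. C. 1980. $L^p$ estimates for the wave equation. *J. Funct. Anal.* 36.
- Qian, Y.; Zhang, Y.; Huang, Y.; and Dong, S. 2023. Error analysis of physics-informed neural networks for approximating dynamic PDEs of second order in time. arXiv:2303.12245.
- Raissi, M.; Perdikaris, P.; and Karniadakis, G. E. 2019. Physics-informed neural networks. *J. Comput. Phys.* 378.
- Rayleigh, Lord. 1907. On the dynamical theory of gratings. *Proc. R. Soc. Lond. A* 79.
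- Seeger, A.; Sogge, C. D.; and Stein, E. M. 1991. Regularity properties of Fourier integral operators. *Ann. of Math.* 134.
- Smith, H. F.; and Sogge, C. D. 1994. $L^p$ regularity for the wave equation with strictly convex obstacles. *Duke Math. J.* 73.
- Treacy, E. B. 1969. Optical pulse compression with diffraction gratings. *IEEE J. Quantum Electron.* 5.

## A Proofs on Error Estimates

**Proof of Proposition 1.** Tanh networks with one hidden layer are dense in $C^2$ on compact sets (Hornik 1991), and $E_O$, $L$, and $\|\cdot\|_\infty$ are continuous in that topology. For an admissible $u$, approximate $\varphi+(1-\delta)u$ and let $\delta\to0$. For the second claim, take $E_O(u_m)\le1$ with $\|u_m\|_\infty\ge m^2$, and approximate $\varphi+u_m/m$. ∎

**Proof of Theorem 1.** At each time write $u=v+r$, with $v\in H_0^1(\Omega)$ and $r$ harmonic. Harmonic extension is linear and obeys the weak maximum principle, so $|r|,|r_t|,|r_{tt}|\le R$. Hence

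$$|\mathcal Pv|\le(2+c)R,\qquad |v(\cdot,0)|\le2R,\qquad |v_t(\cdot,0)|\le2R.\tag{3}$$

The decomposition is orthogonal for the Dirichlet form, so $\|\nabla v(\cdot,0)\|_2\le|\Omega|^{1/2}R$. The quantity $(\|v_t\|_2^2+\|\nabla v\|_2^2+c\|v\|_2^2)^{1/2}$ grows at rate at most $\|\mathcal Pv\|_2$. Therefore $\|\nabla v(\cdot,t)\|_2\le MR$.

Fix $(x,t)$. If $\operatorname{dist}(x,\partial\Omega)\le\rho$, then $|u(x,t)|\le R+L\rho$. Otherwise extend $v$ by zero, and let $m(s)$ be its mean on the sphere of radius $s$ about $x$. Then $|u(x,t)|\le L\rho+R+|m(\rho)|$. Since $m(D)=0$, the Cauchy–Schwarz inequality gives

$$|m(\rho)|\le\|\nabla v\|_2\Big(\int_\rho^D\frac{ds}{\sigma_ns^{n-1}}\Big)^{1/2}.$$

For the special cases, let $\rho\to0$ if $n=1$, take $\rho=\min(R/L,D)$ if $n=2$, and take $\rho=\min((R/L)^{2/n},D)$ if $n\ge3$. ∎

**Proof of Proposition 2.** By Theorem 1 we may assume $n\in\{2,3\}$. Keep the decomposition above, with $R=E_O(u)$, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$.

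For $z\in\partial\Omega$, consider the Poisson integral of $|y-z|^{1/2}$ in a supporting half-space at $z$. By homogeneity it is comparable to $|x-z|^{1/2}$. Since $u(\cdot,0)$ is $R$-Lipschitz, the maximum principle gives $|r(x,0)-u(z,0)|\le CR|x-z|^{1/2}$. The interior gradient estimate then yields $|\nabla v(\cdot,0)|\le CRd^{-1/2}$.

Extend $v$ by odd reflections to a periodic weak solution on $\mathbb R^n$, and add a dummy variable if $n=2$. Each coordinate of a uniform point on a sphere of radius $t$ in $\mathbb R^3$ is uniform on an interval of length $2t$. The mean of $|\nabla v(\cdot,0)|$ on any such sphere is therefore at most $CR(1+t^{-1/2})$. Applying Kirchhoff's and Duhamel's formulas to spatial mollifications of $v$, and using (3), we obtain

$$\|v(\cdot,t)\|_\infty\le CR+c\int_0^t(t-s)\|v(\cdot,s)\|_\infty\,ds.$$

Gronwall's inequality finishes the proof. ∎

## B Analytic Tools

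We use two standard facts about $I=\int e^{i\lambda\Psi}\mathfrak a\,d\zeta$ in dimension $q\le2$. Here $\mathfrak a$ is supported in a fixed compact set, and the real phase $\Psi$ ranges over a bounded set of $C^\infty$ (Hörmander 1990, Theorems 7.7.1 and 7.7.5).

**Nonstationary phase.** If $|\nabla\Psi|\ge\sigma$ on $\operatorname{supp}\mathfrak a$, with $0<\sigma\le1$, then $|I|\le C_N(\lambda\sigma^2)^{-N}\|\mathfrak a\|_{C^N}$.

**Stationary phase.** Suppose that $\nabla\Psi(\zeta_*)=0$ and $|\nabla\Psi(\zeta)|\ge c_1|\zeta-\zeta_*|$. With $H=\nabla^2\Psi(\zeta_*)$,

$$I=\Big(\frac{2\pi}\lambda\Big)^{q/2}\frac{e^{i\lambda\Psi(\zeta_*)+i\pi\operatorname{sgn}(H)/4}}{|\det H|^{1/2}}\big(\mathfrak a+\lambda^{-1}\mathcal D\mathfrak a\big)(\zeta_*)+O\big(\lambda^{-q/2-2}\|\mathfrak a\|_{C^6}\big),$$

where $\mathcal D$ is a second-order differential operator determined by $\Psi$.

The next estimate is due to Lasiecka, Lions, and Triggiani (1986). We recall its proof to identify what the constant depends on.

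**Lemma 1.** *Let $\Omega$ be smooth and bounded, with outer normal $\nu$, and let $\mathbf m$ be a $C^1$ vector field with $\mathbf m\cdot\nu\ge1$ on $\partial\Omega$. Let $z$ be a smooth solution of $\mathcal Pz=0$ for $-4\le t\le0$ that vanishes near $t=-4$. Then*

$$\|z(\cdot,t)\|_{L^2(\Omega)}\le C\|z\|_{L^2(\partial\Omega\times(-4,0))},$$

*where $C$ depends only on $\|\mathbf m\|_{C^1}$ and $c$.*

*Proof.* Let $\psi$ solve the homogeneous Dirichlet problem with data $(0,h)$ at time $t$, where $h\in C_c^\infty(\Omega)$. Multiply its equation by $\mathbf m\cdot\nabla\psi$ and integrate by parts. The lateral boundary term is $\frac12\iint(\mathbf m\cdot\nu)|\partial_\nu\psi|^2$, and all other terms are bounded by $C$ times the conserved energy. Thus $\|\partial_\nu\psi\|_{L^2}\le C\|h\|_2$. Green's identity gives $|\int z(\cdot,t)h|=|\iint_{\partial\Omega\times(-4,t)}z\,\partial_\nu\psi|$, and the claim follows by duality. ∎

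## C Proof of Theorem 2

Write $e(\theta)=(\cos\theta,\sin\theta)$. Fix a small $\beta>0$ and put

$$P_-=-e(-\beta),\qquad P_0=0,\qquad P_+=e(\beta).$$

These points lie on the graph of $\max\{0,(|x_1|-\frac1{2\cos\beta})\tan2\beta\}$. Round its two corners within distance $1/10$ to obtain a smooth convex function $\gamma$. Let $\Omega_0$ be a bounded smooth domain that agrees with $\{x_2>\gamma(x_1)\}$ in the disc $|x|<20$.

Within distance $1/4$ of $P_-,P_0,P_+$, the boundary consists of three segments, with directions $e(-2\beta),e(0),e(2\beta)$. The path $P_-P_0P_+$ meets each of them at angle $\beta$.

**Proposition 3.** *For every sufficiently small $\epsilon>0$ there is $C$ with the following property. For all large $K$, one can replace the three segments by graphs of slope at most $C_\beta\epsilon$ to obtain a smooth domain $\Omega$, and find a real $u\in C^\infty(\overline\Omega\times[-4,0])$, vanishing on $\partial\Omega$ and near $t=-4$, with*

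$$\sup|\mathcal Pu|\le C\sqrt K,\qquad \sup|u|\ge K/2,\qquad \sup|\nabla_{x,t}u|\le e^{CK}.$$

### C.1 Frequency Bands

We use parameters $0<\eta\le\epsilon$ and $B\ge4$, which are fixed in Section C.6. Until then, constants $C$ may depend on $\Omega_0,\beta,\epsilon,c$, but not on $\eta,B,K$. We always take $K$ large in terms of all other parameters.

For $1\le j\le K$ let $\lambda_j=B^{3(K+j)}$. We work with one $j$ at a time and write $\lambda=\lambda_j$. Note that $K\le\log\lambda$.

Fix $p\in C_c^\infty(1-\epsilon,1+\epsilon)$ with integral one. Given solutions $v=v_\mu$ of $(\Delta+\mu^2)v=0$ on $\mathbb R^2$, define

$$\langle v\rangle(x,t)=\frac1\lambda\int p(\mu/\lambda)\,v_\mu(x)\,e^{-it\sqrt{\mu^2+c}}\,d\mu .$$

Then $\mathcal P\langle v\rangle=0$. By Plancherel's theorem in $t$, for any arc $\Gamma$ and $0\le m\le4$,

$$\|\partial_t^m\langle v\rangle\|_{L^2(\Gamma\times\mathbb R)}\le C\lambda^{m-1/2}\sup_{|\mu/\lambda-1|\le\epsilon}\|v_\mu\|_{L^2(\Gamma)}.\tag{4}$$

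We build the three reflections in reverse order, starting from the focus.

### C.2 The Elliptic Mirror

Let $x_*=P_++K^{-1}e(3\beta)$ and $\ell=1+1/K$. The ellipse $|x|+|x-x_*|=\ell$ is tangent to $\partial\Omega_0$ at $P_+$. Write its points near $P_+$ as

$$x=re(\theta)=x_*-r'e(\theta').$$

After dilation by $K$ about $P_+$, these ellipses converge smoothly to a parabola. We can therefore modify the segment within distance $C_\beta\epsilon/K$ of $P_+$ so that it contains the arc $\mathcal E=\{|\theta'-3\beta|\le2\epsilon\}$, has slope at most $C_\beta\epsilon$, and has curvature $O(K)$. Call the modified segment $\Gamma_+$. For small $\epsilon$, its distance from $x_*$ is comparable to $1/K$.

Fix $a\in C_c^\infty(3\beta-\epsilon,3\beta+\epsilon)$ with integral one, and define $b(\theta)=-i\sqrt{r/r'}\,a(\theta')$. On $\mathcal E$ we have $r|d\theta|=r'|d\theta'|$, and both $r$ and $Kr'$ are close to one. Hence

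$$\operatorname{supp}b\subset\{|\theta-\beta|\le2\epsilon/K\},\qquad |b^{(m)}|\le C_mK^{m+1/2}.\tag{5}$$

Set

$$v^1=\int a(\theta')e^{i\mu(x-x_*)\cdot e(\theta')}d\theta',\qquad v^2=\int b(\theta)e^{i\mu(x\cdot e(\theta)-\ell)}d\theta .$$

On $\mathcal E$ their leading stationary phase terms are

$$\sqrt{\frac{2\pi}{\mu r'}}\,e^{-i\mu r'+i\pi/4}a(\theta')\qquad\text{and}\qquad\sqrt{\frac{2\pi}{\mu r}}\,e^{i\mu(r-\ell)-i\pi/4}b(\theta).$$

These cancel because $r+r'=\ell$. Thus

$$\|v^1+v^2\|_{L^2(\mathcal E)}\le CK^C\lambda^{-3/2}.\tag{6}$$

### C.3 The Mirror that Merges the Bands

Let $\alpha_j=4\epsilon j/K$. Choose a smooth function $\alpha:[0,\infty)\to[0,4\epsilon]$ such that

$$\alpha(s)=\alpha_j\quad\text{for}\quad \frac{K}{B\lambda_j}\le s\le\frac{BK}{\lambda_j},\qquad 1\le j\le K.$$

Let it equal $\alpha_K$ below the last of these intervals and vanish for $s\ge B^2K/\lambda_1$. Consecutive intervals are separated by a factor $B$, so we can arrange $|s^m\alpha^{(m)}(s)|\le C_m\epsilon$ with absolute constants. Replace the segment at $P_0$ by

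$$\Gamma_0:\quad x_2=x_1\tan\alpha(|x_1|).$$

Let $\mathcal M_j$ be the reflection in the line $\mathbb Re(\alpha_j)$, and put

$$v^3=-v^2\circ\mathcal M_j=-\int b(2\alpha_j-\theta)e^{i\mu(x\cdot e(\theta)-\ell)}d\theta .$$

Then $v^2+v^3=0$ on the part of $\Gamma_0$ where $K/(B\lambda)\le|x_1|\le BK/\lambda$.

For $x\in\Gamma_0$ and $\theta$ in the support of either integrand, $|x\cdot e'(\theta)|\ge|x|\sin(\beta/2)$. By (5) and one integration by parts,

$$|v^2|+|v^3|\le C\min\Big\{\frac1{\sqrt K},\frac{\sqrt K}{\lambda|x|}\Big\}\quad\text{on }\Gamma_0 .$$

Integrating the square of this bound over the rest of $\Gamma_0$ gives

$$\|v^2+v^3\|_{L^2(\Gamma_0)}\le C(B\lambda)^{-1/2}.\tag{7}$$

### C.4 The Gratings

Use coordinates $y$ centered at $P_-$, with first axis $e(-2\beta)$. Then $P_0=(\cos\beta,\sin\beta)$, and the direction $e(\theta)$ has angle $\vartheta=\theta+2\beta$. The ray $t\mapsto P_0+(t+\ell)e(\theta)$ crosses $y_2=0$ at position and time

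$$Y(\vartheta)=\cos\beta-\sin\beta\cot\vartheta,\qquad \tau(\vartheta)=-\ell-|P_0-(Y(\vartheta),0)| .$$

Let $J_j(\sigma)$ be the image under $Y$ of $\{|\vartheta-\beta-2\alpha_j|<\sigma\epsilon/K\}$. The intervals $J_j(4)$ are disjoint, and the rays with directions occurring in $v^3$ cross in $\overline{J_j(2)}$.

Put $k=\lambda_j/2$. Over $J_j(3)$ take the boundary to be

$$\mathcal G_j:\quad y_2=\frac{2\eta}k\cos ky_1,$$

and cut it off smoothly inside $J_j(4)$. Doing this for every $j$ gives a graph $\Gamma_-$ of slope at most $3\epsilon$. This completes the definition of $\Omega$.

With $\rho(\xi)=\sqrt{\mu^2-\xi^2}$ and the substitution $\xi=\mu\cos\vartheta$, write

$$v^3=\int g(\xi)e^{i\xi y_1+i\rho(\xi)y_2}d\xi .$$

By (5), $\|g\|_2\le C\lambda^{-1/2}$. Define

$$v^4=\int g(\xi+2k)e^{i\xi y_1+i\rho(\xi)y_2}d\xi,\qquad v^5=-\frac k\eta\int g(\xi+k)e^{i\xi y_1}\frac{\sin(\rho(\xi)y_2)}{\rho(\xi)}d\xi .$$

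In these integrals $\xi/\mu$ is close to $0$ and $1/2$, respectively, so $\rho$ is real and comparable to $\lambda$.

Let $h(y_1)=v^3(y_1,0)$, and expand $v^3,v^4,v^5$ in powers of $y_2$. On $\mathcal G_j$ their leading terms sum to

$$h+e^{-2iky_1}h-2\cos(ky_1)e^{-iky_1}h=0.$$

Each further $y_2$ derivative on $y_2=0$ costs at most a factor $\mu$ in $L^2(dy_1)$, and $\mu|y_2|\le5\eta$ on $\mathcal G_j$. The remaining terms therefore have norm $O(\eta)\|h\|_2$ for $v^3$ and $v^4$, and $O(\eta^2)\|h\|_2$ for $v^5$. Hence

$$\|v^3+v^4+v^5\|_{L^2(\mathcal G_j)}\le C\eta\lambda^{-1/2}.\tag{8}$$

### C.5 Localization

Let $w_j=\langle v^1+\dots+v^5\rangle$. Splitting the sine in $v^5$ into exponentials writes $w_j$ as a sum of six waves. We call the one containing $e^{-i\rho y_2}$ the *incoming wave*.

Let $\zeta\in\mathbb R^2$ be the spatial frequency divided by $\lambda$. Each of the six waves has the form

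$$\int e^{i\lambda(x\cdot\zeta-t|\zeta|+S(\zeta))}\mathfrak a(\zeta,t)\,d\zeta,\qquad \|\mathfrak a\|_{C^m}\le C_m\eta^{-1}K^{m+1/2},\tag{9}$$

where the factor $e^{-it(\sqrt{\mu^2+c}-\mu)}$ is included in $\mathfrak a$. The function $S$ is bounded in $C^\infty$ on a fixed neighborhood of the supports. It does not depend on $j$, since $k/\lambda=1/2$.

The $\zeta$-gradient of the phase is $x-X(t,\zeta)$, where $X(\cdot,\zeta)$ is a ray with velocity $\zeta/|\zeta|$. The rays are as follows.

- For $v^1$, they pass through $x_*$ at time $0$.
- For $v^2$ and $v^3$, they pass through $P_0$ at time $-\ell$.
- For $v^4$ and both parts of $v^5$, they pass through $(Y(\vartheta),0)$ at time $\tau(\vartheta)$, which is close to $-2$. Indeed, on $y_2=0$ their phases differ from that of $v^3$ by $2ky_1$ or $ky_1$, and these terms do not depend on $(\mu,\vartheta)$.

We call a wave *negligible* at $(x,t)$ if it and its derivatives are $O(\lambda^{-N})$ for every $N$. By nonstationary phase and $K\le\log\lambda$, this holds whenever $|x-X(t,\zeta)|\ge1/(CK)$ on the support of $\mathfrak a$.

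**Boundary values.** For $-4\le t\le0$ all rays stay in $|x|<10$. For small $\epsilon$ and large $K$, they are close to the following six lines: $P_-P_0$, $P_0P_+$, the line through $P_+$ with direction $e(3\beta)$, and three steep lines through $P_-$. Since $\gamma$ is convex and $|\gamma'|\le\tan2\beta$, these lines meet its graph only at the named points.

So the only boundary contributions that are not negligible are those of $v^1,v^2$ on $\Gamma_+$, of $v^2,v^3$ on $\Gamma_0$, and of $v^3,v^4,v^5$ on $\Gamma_-$. The rays meet the segments at angles at least $\beta/2$, while the modified graphs have much smaller slope. The margins left in $\mathcal E$ and $J_j(3)$ therefore keep the rays at distance at least $1/(CK)$ from $\Gamma_+\setminus\mathcal E$ and $\Gamma_-\setminus\mathcal G_j$. Combining (4) with (6)–(8), we obtain

$$\|\partial_t^mw_j\|_{L^2(\partial\Omega\times(-4,0))}\le C\delta\lambda^{m-1},\qquad \delta=\eta+B^{-1/2},\quad 0\le m\le4.\tag{10}$$

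**Value at the focus.** We have $\langle v^1\rangle(x_*,0)=1$. At time $0$ the rays of $v^2$ are within $4\epsilon/K$ of $\ell e(\beta)$, and $|\ell e(\beta)-x_*|=2K^{-1}\sin\beta$. The remaining rays are at a fixed distance from $x_*$. Thus

$$w_j(x_*,0)=1+O(\lambda^{-1}).\tag{11}$$

**Early times.** Let $-4\le t\le-3$. Every ray except those of the incoming wave is then a fixed distance below one of the tangent lines at $P_-,P_0,P_+$. By convexity, the corresponding five waves are negligible on $\overline\Omega$.

Suppose that an incoming ray with parameters $(|\zeta|,\vartheta)$ is at $y$ at time $t$. The first component of its velocity is $\cos\vartheta-1/(2|\zeta|)$. The function $Q_y(Y)=|y-(Y,0)|+|P_0-(Y,0)|$ therefore satisfies

$$Q_y(Y(\vartheta))=-\ell-t,\qquad Q_y'(Y(\vartheta))=-\frac1{2|\zeta|}.$$

A convex function takes a given value with negative derivative at most once. So $(y,t)$ determines $\vartheta$, and then $|\zeta|$, smoothly by the implicit function theorem.

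This has two consequences. First, the space-time sets $E_j$ swept out at these times by the incoming rays of different bands are disjoint. Second, $\zeta\mapsto X(t,\zeta)$ is a diffeomorphism with uniform bounds on the fixed region $\big||\zeta|-1\big|\le2\epsilon$, $|\vartheta-\beta|\le20\epsilon$. Stationary phase in (9) now gives

$$\lambda|w_j|+|\partial_tw_j|\le C\eta^{-1}\big(\sqrt K\,\mathbf 1_{E_j}+K^C\lambda^{-1}\big)\quad\text{on }\overline\Omega\times[-4,-3].\tag{12}$$

### C.6 Proof of Proposition 3

Let $\chi(t)$ be smooth, zero near $-4$, and equal to one for $t\ge-3$. Let $z_j$ be the smooth solution of $\mathcal Pz_j=0$ that vanishes near $t=-4$ and equals $-\chi w_j$ on $\partial\Omega$.

All the modified boundaries are $C^1$-close to $\partial\Omega_0$, so a single vector field serves in Lemma 1. Applying that lemma to time derivatives and using (10), we get

$$\|\partial_t^mz_j(\cdot,t)\|_2\le C\delta\lambda_j^{m-1},\qquad 0\le m\le4.\tag{13}$$

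The disc of radius $1/\lambda_j$ about $x_*$ lies in $\Omega$, and $\Delta z_j=\partial_t^2z_j+cz_j$. The rescaled interior elliptic estimate gives

$$|z_j(x_*,0)|\le C\big(\lambda_j\|z_j\|_2+\lambda_j^{-1}\|\Delta z_j\|_2\big)\le C\delta .$$

Fix $\eta$ and $B$ so that this is at most $1/4$. From now on constants may depend on them. Define

$$u=\operatorname{Re}\sum_{j=1}^K(\chi w_j+z_j).$$

This function vanishes on $\partial\Omega$ and near $t=-4$. By (11), $u(x_*,0)\ge K/2$. Its residual is

$$f=\mathcal Pu=\operatorname{Re}\sum_j(2\chi'\partial_tw_j+\chi''w_j).$$

By (12) and the disjointness of the $E_j$, we have $|f|\le C\sqrt K$.

It remains to bound the gradient. By (9) and (13), the functions $\partial_t^mu$ for $m\le4$ have $L^2(\Omega)$ norms at most $e^{CK}$, and so do $f,f_t,f_{tt}$. The Dirichlet Green's function of the Laplacian on $\Omega$ is dominated by that of a fixed disc. Hence $\|v\|_\infty\le C\|\Delta v\|_2$ whenever $v$ vanishes on $\partial\Omega$.

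Since $\Delta u=u_{tt}+cu-f$, this bounds $u,u_t,u_{tt}$, and then $\Delta u$, uniformly by $e^{CK}$. The boundary is locally a uniformly Lipschitz graph with curvature at most $e^{CK}$, so it has exterior tangent discs of radius $e^{-CK}$. The radial barrier gives $|u|\le e^{CK}\operatorname{dist}(x,\partial\Omega)$, and the interior gradient estimate gives $|\nabla_xu|\le e^{CK}$. ∎

### C.7 Conclusion of the Proof

**Part (a).** For small $\beta$ and small $\varrho<T/4$, the set $\mathcal U$ contains a smooth domain congruent to $\varrho\,\Omega_0$, with $\Omega_0$ as above. To see this, take a smooth curve in $\mathcal U$, straighten a short arc, and insert a cut-off copy of the graph of $\varrho\gamma(\cdot/\varrho)$. The insertion changes slopes by $O(\beta)$.

Apply Proposition 3 with $c\varrho^2$ in place of $c$, and with $\epsilon$ so small that the rescaled modified domains stay in $\mathcal U$. Rescale $u$, translate its final time to $T$, extend it smoothly to $\mathbb R^3$, and divide by a suitable multiple of $\sqrt K$. For all large $K$ we obtain a smooth domain in $\mathcal U$ and a function $u$, vanishing for $t\le0$, with

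$$E_O(u)<1,\qquad L(u)<e^{C'K},\qquad \|u\|_\infty>c'\sqrt K.\tag{14}$$

Take $K=\lfloor(\log s)/C'\rfloor$.

**Part (b).** Let $\mathcal U_m$ be the set of curves for which there are $s>m$ and $u\in C^\infty(\mathbb R^3)$, vanishing for $t\le0$, such that, with time horizon $1/m$,

$$E_O(u)<1,\qquad L(u)<s,\qquad \|u\|_\infty>m\Theta(s).$$

For fixed $u$, these three quantities depend continuously on the curve, so $\mathcal U_m$ is open. It is dense by (14). For $T\ge1/m$, delaying $u$ by $T-1/m$ gives the same inequalities with horizon $T$. Hence (b) holds on the residual set $\bigcap_m\mathcal U_m$.

**Part (c).** Take $\Theta=1$ and $\Omega\in\bigcap_m\mathcal U_m$. If every bounded forcing had a bounded solution, the closed graph theorem would give $\|v\|_\infty\le C\|\mathcal Pv\|_\infty$ for finite-energy solutions with zero data.

Subtract from the function $u$ in part (b) its harmonic lifting, as in Appendix A. The result $v$ has zero initial and boundary data, and satisfies $|\mathcal Pv|\le2+c$ and $\|v\|_\infty\ge m-1$. This is a contradiction for large $m$. ∎

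## D Proof of Theorem 3

We work on the time interval $[-T,0]$ and write $\omega=\sqrt{\mu^2+c}$.

### D.1 Three Dimensions

On a bounded smooth domain, a boundary point farthest from the origin has positive principal curvatures. So it suffices to treat a domain given near $0$ by

$$x_3>\tfrac12(\kappa_1x_1^2+\kappa_2x_2^2)+O(|x|^3),\qquad \kappa_1,\kappa_2>0 .$$

For small $\beta$ put

$$d=\frac{\sin\beta}{\kappa_1},\qquad e_\pm=(\cos\beta,0,\pm\sin\beta),\qquad x_*=de_+,\qquad y_*=-\tfrac54de_- .$$

If $\beta$ is small enough, then $4d<T$, and the segments $[y_*,0)$ and $(0,x_*]$ lie in $\Omega$.

**The incoming rays.** Near $0$, let $\psi$ solve $|\nabla\psi|=1$ with $\psi=-|x-x_*|$ on $\partial\Omega$ and $\nabla\psi(0)=e_-$. Differentiating the boundary identity twice at $0$ gives

$$\psi_{11}=2\kappa_1\sin\beta-\frac{\sin^2\beta}d=\frac{\sin^2\beta}d,\qquad \psi_{12}=0,\qquad \psi_{22}=2\kappa_2\sin\beta-\frac1d=:-\frac1{d_2},$$

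where $d_2>0$ for small $\beta$. Since $\nabla^2\psi(0)e_-=0$, the eigenvalues of $\nabla^2\psi(0)$ on $e_-^\perp$ are $1/d$ and $-1/d_2$.

Nearby rays of $\psi$ can therefore be parametrized by their direction $\theta\in S^2$. The quantity $S(\theta)=x\cdot\theta-\psi(x)$ is constant along each ray. The phase $\Phi(x,\theta)=x\cdot\theta-S(\theta)$ is stationary in $\theta$ exactly when $x$ lies on the ray with direction $\theta$. At $x=-se_-$ and $\theta=e_-$, its Hessian on $S^2$ is

$$\operatorname{diag}(s-d,\ s+d_2).$$

The signature is $0$ at the origin and $2$ at $y_*$.

**Matching at the boundary.** Take a smooth $a\ge0$ of integral one, supported very near $e_+$, and put

$$v^+=\int_{S^2}a(\theta)e^{i\mu(x-x_*)\cdot\theta}d\theta,\qquad v^-=\int_{S^2}\big(b_0+\mu^{-1}b_1\big)(\theta)\,e^{i\mu\Phi(x,\theta)}d\theta .$$

On $\partial\Omega$ near $0$, both phases have critical value $\psi$, and boundary points correspond diffeomorphically to directions. By stationary phase, we can choose smooth $b_0$ and then $b_1$, supported near $e_-$, so that $v^++v^-=O(\mu^{-3})$ there. The two signatures are $2$ and $0$, so $b_0$ is purely imaginary.

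Let $\chi_-$ and $\chi_+$ be real cutoffs, equal to one near $[y_*,0]$ and $[0,x_*]$ respectively, and supported in thin neighborhoods of these segments. We fix them before shrinking the support of $a$. Set $v_\mu=\chi_-v^-+\chi_+v^+$. By nonstationary phase away from the rays, $v_\mu=O(\mu^{-3})$ on all of $\partial\Omega$.

Within $\overline\Omega$, the rays of $v^-$ meet $\operatorname{supp}\nabla\chi_-$ only near $y_*$. Those of $v^+$ meet $\operatorname{supp}\nabla\chi_+$ only beyond $x_*$. Stationary phase gives

$$(\Delta+\mu^2)v_\mu=iB_-(x)e^{i\mu\psi_-(x)}+B_+(x)e^{i\mu|x-x_*|}+O(\mu^{-1})\quad\text{on }\overline\Omega.\tag{15}$$

Here $\psi_-$ is the critical value of $\Phi$ near $y_*$, the functions $B_\pm$ are bounded and independent of $\mu$, and $B_+$ vanishes near $x_*$.

The function $B_-$ is real. Indeed, the signature near $y_*$ is $2$, so the leading coefficient of $\nabla v^-$ there is $-2\pi|\det\nabla_\theta^2\Phi|^{-1/2}b_0\theta$, which is purely imaginary.

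**Summing over frequencies.** Let $q$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $q_\Lambda(\mu)=q(\mu/\Lambda)(1-q(\mu))$ and

$$u=\operatorname{Re}\int q_\Lambda(\mu)\,v_\mu(x)\,e^{-it\omega}\,\frac{d\mu}\mu .$$

Then $u(x_*,0)=\log\Lambda+O(1)$ and $L(u)\le C\Lambda$. We check that $E_O(u)\le C$.

- *Interior residual.* Use (15) and $e^{-it\omega}=e^{-it\mu}(1+O(\mu^{-1}))$. The remainders are integrable against $d\mu/\mu$. The first term contributes a bounded multiple of $\int q_\Lambda(\mu)\sin(\mu(\psi_--t))\,d\mu/\mu$. This is uniformly bounded, because the sine integral is bounded and $q_\Lambda$ has total variation at most two. In the second term $|x-x_*|-t$ is bounded below, and one integration by parts suffices.
- *Boundary errors.* Up to two time derivatives are bounded by $C\int_1^\infty\mu^{2-3}\,d\mu/\mu$.
- *Initial errors.* At $t=-T$, the phases $\Phi+T$ and $(x-x_*)\cdot\theta+T$ are bounded below on the supports. Two integrations by parts in $\mu$ bound $u$, $\nabla_xu$, and $u_t$.

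Dividing by a constant and taking $\Lambda$ proportional to $s$ proves part (a). ∎

### D.2 Four or More Dimensions

Let $\chi$ equal one near a point $x_*\in\Omega$, with support in a ball about $x_*$ that lies in $\Omega$ and has radius less than $T/2$. With $p$ as in Section C.1, put

$$u=\chi(x)\operatorname{Re}\frac1\lambda\int p(\mu/\lambda)\int_{S^{n-1}}e^{i\mu(x-x_*)\cdot\theta-it\omega}\,d\theta\,d\mu .$$

Then $u(x_*,0)=\sigma_n$ and $L(u)\le C\lambda$. The boundary errors vanish, and the initial errors are $O(\lambda^{-N})$ by integration by parts in $\mu$.

The Fourier transform of the sphere and its gradient decay at the rate $|\xi|^{-(n-1)/2}$. Since $\mathcal Pu$ is supported in $\operatorname{supp}\nabla\chi$, it follows that $|\mathcal Pu|\le C\lambda^{-(n-3)/2}$. Multiplying $u$ by a small multiple of $\lambda^{(n-3)/2}$ and taking $s$ proportional to $\lambda^{(n-1)/2}$ proves part (b). ∎
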